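# Fast Rates with Compressed Gradient Updates of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed stochastic gradient descent (CompSGD) sketches each update and lifts it back to the constraint set. Its sketch dimension is set by the Gaussian width of that set, and grows with the iteration count. We ask which fixed dimension retains the $1/n$ excess risk of strongly convex learning, when the gradients share the geometry of the constraint set. The answer is not determined by the Gaussian width. For every unitarily invariant set of $k\times k$ matrices, we find the large-sample minimax risk up to absolute constants. On the nuclear norm ball, $\Theta(k^{4/3})$ linear measurements per gradient are necessary and sufficient, although the squared width is $\Theta(k)$ and Gaussian projections need $\Theta(k^{3/2})$. For an arbitrary norm ball, the risk under sketches of polylogarithmic dimension is determined, up to logarithms, by factorisation through $\ell_1$. The lower bounds hold for all learners, including those that choose their sketches adaptively.

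**Keywords:** Gradient compression, linear sketches, minimax rates, low-rank matrices.

## 1 Introduction

Distributed implementations of stochastic gradient descent (SGD) often compress gradients before sending them. Linear sketches are particularly convenient, since they can be added together without being decoded.

The CompSGD algorithm of [Kasiviswanathan, 2021] exploits the constraint set $\mathcal C\subset\mathbb R^d$. It takes a gradient step in a randomly projected space, and then *lifts* the result to a point of $\mathcal C$ with the same projection. A lift from $m$ dimensions has mean squared error $O(\omega^2/m)$, where $\omega$ is the Gaussian width of $\mathcal C$. The generalisation of this method was studied by [Huang et al., 2023], who state risk bounds of order $\widetilde O(1/\sqrt n)$ using about $t^2\omega^2$ dimensions at iteration $t$.

Under this schedule, compression ends after about $\sqrt d/\omega$ iterations. One obstacle to keeping the dimension fixed is that lifts are biased, so their errors need not average out. This is most serious for strongly convex problems, where the target rate is $1/n$. We therefore ask: **how small can a fixed sketch dimension be without losing the fast rate, and does the Gaussian width still determine it?** We allow any linear sketch and any way of using it.

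**Contributions.** To our knowledge, the following results are new.

1. For every unitarily invariant set of $k\times k$ matrices, we show that compression to $m$ dimensions adds a term of order
$$\frac{k^2}{mn}\,\max_{X\in\mathcal C}\sum_{i>\lceil\sqrt m\rceil}\sigma_i(X)^2$$
to the minimax risk. No logarithmic factor is lost, and SGD with an explicit unbiased lift attains the bound.
2. We show that Gaussian projections are polynomially suboptimal on the nuclear norm ball, however they are decoded.
3. For every norm ball, we characterise the risk at polylogarithmic sketch dimension by an $\ell_1$-factorisation constant. This gives an exponential separation: a set of width $O(\sqrt{\log d})$ can require $\widetilde\Theta(\sqrt d)$ dimensions.

**Outline.** Section 2 gives the setting and the two tools of the analysis. Section 3 treats matrices and Section 4 treats general sets. The main proofs are in Section 5, and Section 6 concludes. Supporting proofs are in Appendix A.

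**Table 1.** Sketch dimension needed to match the uncompressed risk up to a constant, for large $n$. Here $U$ is a suitable orthogonal matrix.

| Constraint set | Squared width | Required dimension |
|---|---|---|
| Nuclear norm ball | $\Theta(k)$ | $\Theta(k^{4/3})$ (Cor. 1) |
| Nuclear norm ball, Gaussian sketches only | $\Theta(k)$ | $\Theta(k^{3/2})$ (Thm. 2) |
| Schatten-$p$ ball, $1\le p\le2$ | $\Theta(k^{3-2/p})$ | $\Theta(k^{4p/(p+2)})$ (Cor. 1) |
| $\ell_1$ ball $B_1^d$ | $\Theta(\log d)$ | $O(\log^3 d)$ (Thm. 3) |
| $\mathrm{conv}(B_1^d\cup UB_1^d)$ | $\Theta(\log d)$ | $\widetilde\Theta(\sqrt d)$ (Cor. 2) |

### 1.1 Related work

The usual unbiased estimate $\Phi^\top\Phi x$ from a Gaussian sketch has variance of order $d\|x\|^2/m$, which is $k^2/m$ on the nuclear norm ball. ATOMO [Wang et al., 2018] achieves $O(k/m)$ with $m\gtrsim k$ numbers by sampling singular vectors, but its encoder is nonlinear. PowerSGD [Vogels et al., 2019] permits linear aggregation but is biased. We show that the optimal variance for unbiased recovery from a linear sketch is $\Theta(k^2/m^{3/2})$.

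Estimation from a few adaptive measurements per sample was studied by [Acharya et al., 2022], for sparse means in isotropic noise. Here the samples themselves lie in $\mathcal C$, and the main difficulty is to find noise inside $\mathcal C$ that no sketch can remove. We combine such noise with the van Trees method [Gill and Levit, 1995], whose use under information constraints follows [Barnes et al., 2020].

The closest structural result is that of [Andoni et al., 2015]: a norm can be estimated from short sketches essentially when it embeds into $\ell_1$. Theorem 3 is an analogue for vector estimation, with a different proof. Factorisation through $\ell_1$, and the obstruction to it for the nuclear norm, go back to [Gordon and Lewis, 1974].

Our upper bounds use randomised telescoping sums [Rhee and Glynn, 2015] and the low-rank approximation of [Clarkson and Woodruff, 2009], as analysed by [Tropp et al., 2017]. That $\ell_1$ is favourable is known from precision sampling [Andoni et al., 2011, Jayaram and Woodruff, 2018]. The $\ell_1$ subroutine that we need combines bit tests [Gilbert et al., 2007] with recursive sketching [Braverman and Ostrovsky, 2013].

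## 2 Preliminaries

Let $\mathcal C$ be the unit ball of a norm $\|\cdot\|_{\mathcal C}$ on $\mathbb R^d$. Write
$$R=\max_{x\in\mathcal C}\|x\|,\qquad \omega=\mathbb E\max_{x\in\mathcal C}\langle g,x\rangle,\qquad \lambda=\log(ed),$$
where $g$ always denotes a standard Gaussian vector. Note that $R\le\sqrt{\pi/2}\,\omega$.

A problem consists of a loss $f$ and a distribution of $z$, with risk $F(w)=\mathbb E f(w,z)$. It is *admissible* if each $f(\cdot,z)$ is 1-strongly convex on $\mathcal C$ and the supplied subgradients satisfy $\nabla f(w,z)\in2\mathcal C$. One example is $\frac12\|w-z\|^2$ with $z\in\mathcal C$. Another is the hinge or logistic loss with features in $\mathcal C$, plus $\frac12\|w\|^2$.

In round $t\le n$, a learner chooses $w_t\in\mathcal C$ and a matrix $\Phi_t$ with at most $m$ rows, using its past observations and a random seed. It observes $\Phi_t\nabla f(w_t,z_t)$ for a fresh sample $z_t$. Finally it outputs $\hat w\in\mathcal C$. The minimax excess risk is
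$$\mathfrak R_{m,n}=\inf_{\text{learners}}\ \sup_{\text{admissible problems}}\Big(\mathbb E F(\hat w)-\min_{\mathcal C}F\Big).$$
Even without compression this is at least a constant times $R^2/n$, by the standard two-point argument with $z\in\{\pm x_0\}$ and $\|x_0\|=R$. We call compression *free* when $n\mathfrak R_{m,n}=O(R^2)$.

**Notation conventions.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $A^+$ for the pseudoinverse and $\Pi$ for Euclidean projection. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and a tilde hides powers of $\lambda$. All maps are measurable.

### 2.1 SGD with unbiased lifts

**Definition 1 (Unbiased lift).** An unbiased lift is a random pair $(\Phi,\Lambda)$, consisting of a matrix and a map into $\mathbb R^d$, such that $\mathbb E\Lambda(\Phi x)=x$ for all $x\in\mathcal C$. Its variance is $\sup_{x\in\mathcal C}\mathbb E\|\Lambda(\Phi x)-x\|^2$. Let $V_m$ be the infimum of this variance when $\Phi$ has at most $m$ rows.

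**Algorithm 1** SGD with unbiased lifts

1. Set $w_1=0$.
2. For $t=1,\dots,n$:
   - Draw a fresh pair $(\Phi_t,\Lambda_t)$ and receive $y_t=\Phi_t\nabla f(w_t,z_t)$.
   - Set $\hat g_t=2\Lambda_t(y_t/2)$ and $w_{t+1}=\Pi_{\mathcal C}\big(w_t-\frac{2}{t+1}\hat g_t\big)$.
3. Output $\frac{2}{n(n+1)}\sum_t t\,w_t$.

With unbiased subgradient estimates of second moment at most $B^2$, these steps and weights give excess risk at most $2B^2/(n+1)$ [Lacoste-Julien et al., 2012]. Hence
$$n\mathfrak R_{m,n}\le 8(R^2+V_m).\tag{1}$$

### 2.2 Lower bounds via noise inside the constraint set

Suppose that a sample is a signal plus noise $Mg$, where $M$ has $d$ rows and rank $d$. Put $L=L(\Phi,M)=(\Phi M)^+\Phi$. Then
$$\|Lx\|=\min\{\|v\|:\Phi Mv=\Phi x\}.\tag{2}$$
This is the size of the change in $g$ that imitates a shift of the signal by $x$. Learning is hard when imitation is cheap.

**Lemma 1 (Information bound).** *Let $M$ be a random matrix as above, let $M_0$ be a fixed invertible $d\times d$ matrix, and let $T$ be symmetric. Suppose that $\mathbb E_g\|Mg\|_{\mathcal C}\le h$ for every realisation of $M$, and that $\mathbb E\|M_0g\|_{\mathcal C}\le h$. Define $\mathcal I(\Phi)=\mathbb E_M\|L(\Phi,M)T\|^2$.*

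1. *There is a prior on admissible problems under which every learner has expected excess risk at least*
$$\frac{(\operatorname{tr}T)^2}{640h^2\big(\|M_0^{-1}T\|^2+\sum_{t\le n}\mathbb E\,\mathcal I(\Phi_t)\big)}.$$
2. *If $\mathcal I(\Phi)\le\mathcal I$ whenever $\Phi$ has at most $m$ rows, then*
$$64h^2V_m\ge\frac{(\operatorname{tr}T)^2}{5\mathcal I}-2\,\mathbb E\|M\|^2.$$

## 3 Fast Rates for Matrix Parameters

### 3.1 The optimal rate

Let $d=k^2$, and suppose that $\mathcal C\subset\mathbb R^{k\times k}$ is *unitarily invariant*, meaning that $U\mathcal CU'=\mathcal C$ for all orthogonal $U,U'$. With singular values in decreasing order, define
$$\tau_s^2=\max_{X\in\mathcal C}\sum_{i>s}\sigma_i(X)^2.$$

**Theorem 1 (Minimax risk on unitarily invariant sets).** *Let $1\le m\le2^{-16}k^2$.*

1. *The optimal variance is $V_m\asymp\dfrac{k^2}{m}\,\tau^2_{\lceil\sqrt m\rceil}$.*
2. *For every $n\ge k^3$,*
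$$\mathfrak R_{m,n}\asymp\frac1n\Big(R^2+\frac{k^2}{m}\,\tau^2_{\lceil\sqrt m\rceil}\Big).$$

*Algorithm 1 attains the upper bound for every $n\ge1$.*

Thus neither adaptive sketches nor biased estimates improve on Algorithm 1 by more than a constant in this range.

**Remark 1.** A sketch of dimension $m$ can recover matrices only up to rank about $m/k$. Theorem 1 shows that it can nevertheless discount the top $\sqrt m$ singular values. The reason is that unbiased estimation needs only a random block of a low-rank approximation, and a block is much cheaper to measure than the whole.

For the Schatten-$p$ ball with $1\le p\le 2$, we have $R=1$ and $\tau_s^2\asymp s^{1-2/p}$ for $1\le s\le k/2$. The upper bound follows from $\sum_{i>s}\sigma_i^2\le\sigma_s^{2-p}$, and the lower bound from a matrix with $2s$ equal nonzero singular values.

**Corollary 1 (Schatten balls).** *In the range of Theorem 1,*
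$$n\mathfrak R_{m,n}\asymp1+k^2m^{-1/2-1/p}.$$
*Compression is free exactly when $m\gtrsim k^{4p/(p+2)}$. For the nuclear norm ball, this threshold is $k^{4/3}$.*

### 3.2 Gaussian projections

Let $\mathfrak R^{G}_{m,n}$ be the minimax risk when the $\Phi_t$ must be independent $m\times d$ Gaussian matrices, as in CompSGD.

**Theorem 2 (Risk with Gaussian sketches).**

1. *For every norm ball, $n\mathfrak R^G_{m,n}\lesssim R^2+d\omega^2/m^2$.*
2. *For the nuclear norm ball, if $k\le m\le k^2/4$ and $n\ge k^2$, then $n\mathfrak R^G_{m,n}\asymp1+k^3/m^2$.*

## 4 Fast Rates on General Constraint Sets

### 4.1 Sketches of fixed dimension

The relevant parameter is the norm of factorisation through $\ell_1$ of the identity map from $(\mathbb R^d,\|\cdot\|_{\mathcal C})$ to $\ell_2^d$:
$$\gamma=\inf\Big\{\max_{x\in\mathcal C}\sum_j\|b_j\|\,|\langle a_j,x\rangle|\ :\ \sum_jb_ja_j^\top=I_d\Big\},\tag{3}$$
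where the sums are finite. It satisfies $R\le\gamma\le\sqrt d\,R$.

**Theorem 3 (Risk and factorisation through $\ell_1$).** *There is an absolute constant $c$ such that, for every norm ball:*

1. *If $m\ge c\lambda^2$, then $V_m\lesssim\gamma^2\lambda^3/m$, and so $n\mathfrak R_{m,n}\lesssim R^2+\gamma^2\lambda^3/m$.*
2. *If $m\ge1$ and $n\ge d^2$, then $n\mathfrak R_{m,n}\gtrsim R^2+\gamma^2/(m^2\lambda^4)$.*

In particular, $n\mathfrak R_{m,n}=\widetilde\Theta(\gamma^2)$ for polylogarithmic $m\ge c\lambda^2$ and $n\ge d^2$. Such sketches lose only a polylogarithmic factor if and only if $\gamma/R$ is polylogarithmic.

By [Kashin, 1977], there is an orthogonal matrix $U$ with $\|a\|_1+\|U^\top a\|_1\gtrsim\sqrt d\,\|a\|$ for all $a\in\mathbb R^d$.

**Corollary 2 (Sparsity in two bases).** *The set $\mathcal C=\mathrm{conv}(B_1^d\cup UB_1^d)$ has $R=1$, $\omega\lesssim\sqrt\lambda$ and $\gamma\asymp\sqrt d$. For $n\ge d^2$,*
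$$n\mathfrak R_{m,n}=\widetilde\Theta(1+d/m^2).$$

Each of $B_1^d$ and $UB_1^d$ has $\gamma=1$. Taking their convex hull changes the width by only a constant factor, but raises the required dimension from polylogarithmic to $\widetilde\Theta(\sqrt d)$.

**Remark 2.** Neither power of $m$ in Theorem 3 can be improved. Corollary 2 attains $m^{-2}$, and the Euclidean ball attains $m^{-1}$ by Corollary 1. So $\gamma$ alone cannot determine the risk for large $m$.

### 4.2 Sketches of variable dimension

For comparison, let $\mathfrak R^{\rm av}_{m,n}$ be the minimax risk when we require only that the expected total number of rows is at most $mn$ on every problem. Standard multilevel debiasing of the CompSGD lift then restores the role of the width.

**Proposition 1 (Average dimension).** *For every norm ball, $m\ge1$ and $n\ge d$,*
$$R^2+\frac{\omega^2}{m\lambda^2}\lesssim n\mathfrak R^{\rm av}_{m,n}\lesssim R^2+\frac{\omega^2\lambda^2}{m}.$$

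The separations in Table 1 therefore arise from capping the size of each message.

## 5 Proofs

### 5.1 Proof of the information bound

**Proof of Lemma 1.** Dividing $M$ and $M_0$ by $8h$, we may assume $h=1/8$.

We first confine the noise to $\mathcal C/2$. For a fixed $M$, let $\chi(v)=(1-2\|Mv\|_{\mathcal C})_+$, and let $\pi_M$ be the density proportional to $\chi(v)^2e^{-\|v\|^2/2}$. Under $\pi_M$, the vector $Mv$ is centred and lies in $\mathcal C/2$. Since $\mathbb E\chi(g)^2\ge(3/4)^2$, we also have $\mathbb E_{\pi_M}\|Mv\|^2\le2\|M\|^2$.

For a unit vector $e$, Jensen's inequality gives $\sqrt{2/\pi}\,\|Me\|_{\mathcal C}\le1/8$. Thus $\chi$ is $\frac13$-Lipschitz. The score $\psi=\nabla\log\pi_M$ is odd, hence centred, and
$$\mathbb E_{\pi_M}\langle e,\psi\rangle^2\le\tfrac{16}9\,\mathbb E\big(2\partial_e\chi(g)-\chi(g)\langle e,g\rangle\big)^2\le\tfrac{16}9\big(\tfrac23+1\big)^2<5.\tag{4}$$

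Draw $\theta=M_0v_0$ with $v_0\sim\pi_{M_0}$, and denote its density by $\pi$. Let $z_t=\theta+M_tv_t$, where the $M_t$ are independent copies of $M$ and $v_t\sim\pi_{M_t}$. Given $\theta$, the $z_t$ are i.i.d. in $\mathcal C$ with mean $\theta$. For the loss $\frac12\|w-z\|^2$, the excess risk is $\frac12\|\hat w-\theta\|^2$, and the observation in round $t$ is equivalent to $\Phi_tz_t$.

Put $L_t=L(\Phi_t,M_t)$ and $u_t=v_t+L_t\theta$, so that $\Phi_tz_t=\Phi_tM_tu_t$. Condition on the seed and all the $M_t$. Then $L_t$ is a function of $u_1,\dots,u_{t-1}$, and $\hat w$ is a function of $u=(u_1,\dots,u_n)$. The joint density of $(\theta,u)$ is
$$p(\theta,u)=\pi(\theta)\prod_t\pi_{M_t}(u_t-L_t\theta).$$
It is Lipschitz and compactly supported in $\theta$. Integration by parts in $\theta$ gives
$$\operatorname{tr}T=\mathbb E\langle\hat w-\theta,\,T\nabla_\theta\log p\rangle,\qquad \nabla_\theta\log p=M_0^{-\top}\psi_0-\sum_tL_t^\top\psi_t,$$
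where $\psi_t$ is the score at $v_t$. These summands are martingale differences, and $M_t$ is independent of $\Phi_t$. By Cauchy–Schwarz and (4),
$$(\operatorname{tr}T)^2\le5\,\mathbb E\|\hat w-\theta\|^2\Big(\|M_0^{-1}T\|^2+\sum_t\mathbb E\,\mathcal I(\Phi_t)\Big).\tag{5}$$
This proves part 1.

Inequality (5) does not require $\hat w\in\mathcal C$. Apply it to the average of independent unbiased lifts of $z_1,\dots,z_n$ with variance $V$. This average has mean squared error at most $(V+2\mathbb E\|M\|^2)/n$. Letting $n\to\infty$ proves part 2. □

### 5.2 Proof of the upper bound for matrices

We use two standard properties of a unitarily invariant ball. Replacing a group of singular values by their average preserves membership. Multiplying a matrix by $G$, on either side, increases its norm by a factor of at most $\|G\|_{\rm op}$.

**Lemma 2 (Regularity of the tails).** *For integers $0\le s\le S$ with $1\le S\le k/2$, we have $\tau_s^2\le5S\tau_S^2/\max(s,1)$.*

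**Proof.** Let $X\in\mathcal C$ and $a=\sum_{i\le2S}\sigma_i(X)$. Averaging the top $2S$ singular values shows that $\tau_S^2\ge a^2/(4S)$. Since $\sigma_{s+1}\le a/\max(s,1)$, we have $\sum_{s<i\le S}\sigma_i^2\le a^2/\max(s,1)$. The terms with $i>S$ contribute at most $\tau_S^2$. □

**Proof of Theorem 1, upper bounds.** Fix $X\in\mathcal C$. Let $\Omega_s\in\mathbb R^{k\times(2s+1)}$ and $\Psi_s\in\mathbb R^{(4s+3)\times k}$ be independent standard Gaussian matrices, and put
$$Y_s=(X\Omega_s)(\Psi_sX\Omega_s)^+(\Psi_sX).$$
By [Tropp et al., 2017, Theorem 4.3 and (4.6)],
$$\mathbb E\|X-Y_s\|^2\le4\sum_{i>s}\sigma_i(X)^2\le4\tau_s^2.\tag{6}$$

An $a\times a$ block of $Y_s$ is determined by $a$ rows of $X\Omega_s$, by $a$ columns of $\Psi_sX$, and by $\Psi_sX\Omega_s$. These amount to $O(as+s^2)$ linear measurements of $X$.

Let $\mathcal S_a$ keep a uniformly random $a\times a$ block of a matrix, multiply it by $(k/a)^2$, and set the other entries to zero. Then
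$$\mathbb E\,\mathcal S_a\Delta=\Delta,\qquad\mathbb E\|\mathcal S_a\Delta-\Delta\|^2=(k^2/a^2-1)\|\Delta\|^2.$$

Take a power of two $S\le\sqrt m$. For $s=1,2,4,\dots,S$, let $\Delta_s=Y_s-Y_{s/2}$, with $Y_{1/2}=0$, and let $a_s=\min\{k,\lceil S(S/s)^{2/3}\rceil\}$. Using independent blocks, define
$$\hat X=\sum_s\mathcal S_{a_s}\Delta_s+\mathcal S_S(X-Y_S).\tag{7}$$
Given the Gaussian matrices, the mean of $\hat X$ telescopes to $X$. All measurements are chosen independently of $X$, and their number is at most a constant times
$$S^2+\sum_s(sa_s+s^2)\lesssim S^2\sum_s(s/S)^{1/3}\lesssim S^2.$$

By (6) and Lemma 2, $\mathbb E\|\Delta_s\|^2\lesssim(S/s)\tau_S^2$. Levels with $a_s=k$ contribute no variance. Therefore
$$\mathbb E\|\hat X-X\|^2\lesssim\sum_s\frac{k^2}{S^2}\Big(\frac sS\Big)^{4/3}\frac Ss\,\tau_S^2+\frac{k^2}{S^2}\tau_S^2\lesssim\frac{k^2}{S^2}\tau_S^2.$$

If $m$ exceeds an absolute constant, choose $S\asymp\sqrt m$ so that (7) uses at most $m$ measurements. Otherwise use $\mathcal S_1X$, whose variance is at most $k^2\tau_0^2$. In both cases Lemma 2 gives $V_m\lesssim(k^2/m)\tau_{\lceil\sqrt m\rceil}^2$. The risk bound follows from (1). □

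### 5.3 Proof of the lower bound for matrices

We show that noise of effective rank of order $\sqrt m$ can cheaply imitate a random shift under any sketch with $m$ rows. The imitation is built by successive corrections.

**Proof of Theorem 1, lower bounds.**

*The noise.* Let $s=64\lceil\sqrt m\rceil\le k/2$. Take a matrix attaining $\tau_s$, and let $D\in\mathcal C$ be the diagonal matrix of its singular values, with the top $s$ replaced by their average. Put $\nu=\|D\|$. Then
$$\nu\ge\tau_s,\qquad\operatorname{tr}D^4\le\nu^4/s,\qquad(\nu/k)I\in\mathcal C.\tag{8}$$
The last property holds because $(\operatorname{tr}D/k)I\in\mathcal C$ and $\operatorname{tr}D\ge\nu$.

Let $U_j,U_j'$, for $0\le j<k$, be independent Haar orthogonal matrices. Define a linear map on tuples of $k\times k$ matrices by
$$M\big((G_j,H_j)_j,Z\big)=\sum_{j<k}2^{-j}\big(G_jDU_j^\top+U_j'DH_j\big)+\frac\nu kZ.$$
Take $M_0=(\nu/k)I_d$ and $T=I_d$. A standard Gaussian $k\times k$ matrix has expected operator norm at most $2\sqrt k$. So Lemma 1 applies with $h=10\sqrt k$. We also have $\|M\|^2\le4k\nu^2$.

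Let $B_j=k\nu^{-2}U_jD^2U_j^\top$, and define $B_j'$ likewise from $U_j'$. Both have mean $I$. For any fixed matrix $N$,
$$\mathbb E\big(\operatorname{tr}N(I-B_j)\big)^2\le\frac{\|N\|^2\,k^2\nu^{-4}\operatorname{tr}D^4}{(k-1)(k+2)/2}\le\frac2s\|N\|^2.\tag{9}$$
Indeed, $I-B_j$ lies in the space of traceless symmetric matrices, which has dimension $(k-1)(k+2)/2$. Orthogonal conjugation acts irreducibly on this space, so the covariance of $I-B_j$ is a multiple of the identity there.

*Splitting the sketch.* Fix $\Phi$. Let $E\subset\mathbb R^{k\times k}$ be its row space, with orthonormal basis $(A_i)$. The matrix $Q=\sum_iA_iA_i^\top$ has trace at most $m$. Let $P$ project onto its eigenspaces with eigenvalue above $\sqrt m$, so that $\operatorname{rank}P\le\sqrt m$. For every matrix $A$,
$$\sum_i\|A^\top(I-P)A_i\|^2\le\sqrt m\,\|A\|^2,\qquad\sum_i\|PA_iA^\top\|^2\le\sqrt m\,\|A\|^2.\tag{10}$$
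The first sum equals $\operatorname{tr}\big(A^\top(I-P)Q(I-P)A\big)$. The second is at most the same sum over an orthonormal basis of all matrices, which equals $\operatorname{rank}(P)\|A\|^2$.

*Successive corrections.* Let $W_0$ be an independent standard Gaussian element of $E$, and define
$$W_{j+1}=\Pi_E\big[(I-P)W_j(I-B_j)+(I-B_j')PW_j\big].$$
We claim that
$$\mathbb E\langle A,W_j\rangle^2\le16^{-j}\|A\|^2\quad\text{for all }A\in E.\tag{11}$$

This holds for $j=0$. If it holds for $j$, then $\mathbb E\|\mathcal LW_j\|^2\le16^{-j}\sum_i\|\mathcal LA_i\|^2$ for every fixed linear map $\mathcal L$. For $A\in E$,
$$\langle A,W_{j+1}\rangle=\operatorname{tr}\big(A^\top(I-P)W_j(I-B_j)\big)+\operatorname{tr}\big(PW_jA^\top(I-B_j')\big).$$
Given $W_j$, these two terms are independent and centred. By (9) and (10),
$$\mathbb E\langle A,W_{j+1}\rangle^2\le\frac{4\sqrt m}{s}\,16^{-j}\|A\|^2\le16^{-j-1}\|A\|^2.$$
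This proves (11). In particular, $\mathbb E\|W_j\|^2\le16^{-j}m$.

*The cost of imitation.* Let $v$ be the tuple with entries
$$G_j=\frac{2^jk}{\nu^2}(I-P)W_jU_jD,\qquad H_j=\frac{2^jk}{\nu^2}DU_j'^\top PW_j,\qquad Z=\frac k\nu W_k.$$
The $j$-th summand of $Mv$ is $(I-P)W_jB_j+B_j'PW_j$, whose projection onto $E$ is $W_j-W_{j+1}$. Hence $\Pi_EMv=W_0$, and so $\Phi Mv=\Phi W_0$.

Since $L$ vanishes on $E^\perp$, (2) gives
$$\mathcal I(\Phi)=\mathbb E\|LW_0\|^2\le\mathbb E\|v\|^2=\frac k{\nu^2}\sum_{j<k}4^j\,\mathbb E\|W_j\|^2+\frac{k^2}{\nu^2}\mathbb E\|W_k\|^2\le\frac{2km}{\nu^2}.$$

Finally, $\operatorname{tr}T=k^2$ and $\|M_0^{-1}\|^2=k^4/\nu^2$. For $n\ge k^3$, Lemma 1 yields
$$\mathfrak R_{m,n}\gtrsim\frac{k^2\nu^2}{mn},\qquad 6400\,V_m\ge\frac{k^2\nu^2}{10m}-8\nu^2\ge\frac{k^2\nu^2}{20m}.$$
By (8) and Lemma 2, $\nu\gtrsim\tau_{\lceil\sqrt m\rceil}$. Combining this with the uncompressed bound $R^2/n$ completes the proof. □

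### 5.4 Proofs for general constraint sets

By John's theorem, there is an invertible matrix $K$ with $KB_2^d\subset\mathcal C\subset\sqrt d\,KB_2^d$. We need two facts about $\gamma$, which are proved in Appendix A.1.

**Lemma 3 (Dual certificate).** *There are a probability measure $\mu$ on $\mathcal C$ and a symmetric matrix $T$ with $\operatorname{tr}T\ge\gamma$ such that*
$$\|Ta\|\le\int|\langle a,x\rangle|\,d\mu(x)\quad\text{for all }a.\tag{12}$$
*Conversely, (12) implies $\operatorname{tr}T\le\gamma$.*

**Lemma 4 (Short factorisation).** *There are matrices $A,B$ with $BA=I_d$ such that $A$ has at most $2d^3$ rows, the columns of $B$ have norm at most 1, and $\|Ax\|_1\le8\gamma$ on $\mathcal C$.*

**Proof of Theorem 3, part 2.** Take $\mu$ and $T$ from Lemma 3. For any matrix $L$ with $d$ columns, (12) and Minkowski's inequality give
$$\|LT\|=\big(\mathbb E\|TL^\top g\|^2\big)^{1/2}\le\int\|Lx\|\,d\mu(x).\tag{13}$$

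Draw $x_1,\dots,x_d$ independently from $\mu$, and set
$$M_0=K/\sqrt d,\qquad M=\big[\,x_1,\ x_2/2,\ \dots,\ x_d/d,\ M_0\,\big].$$
The weights imitate the series representation of Cauchy vectors [LePage et al., 1981]. By the triangle inequality, we may take $h=2\lambda$. For $x\in\mathcal C$ and $L=L(\Phi,M)$, we have $\|Lx\|\le\|M_0^{-1}x\|\le d$. By (13), also $\|M_0^{-1}T\|\le d$.

Fix $\Phi$ and write $y_i=\Phi x_i$. Let $q_j$ be the $\mu$-measure of those $x$ for which $\Phi x$ lies outside the ellipsoid
$$\Big\{\sum_{i\le j}c_iy_i:\|c\|\le1\Big\}.$$
If $\Phi x$ lies inside, then $\|Lx\|\le j$ by (2). So (13) gives
$$\|LT\|\le1+\sum_{j\le d}q_j.\tag{14}$$

To bound $\mathbb Eq_j^2$, take $j+2$ independent copies of $y_1$. Call a pair *bad* if both its members lie outside the ellipsoid generated by the other $j$ vectors. Each pair is bad with probability $\mathbb Eq_j^2$.

The leverage of $y_a$ is $\sup_u\langle u,y_a\rangle^2/\sum_i\langle u,y_i\rangle^2$. The leverages of any family sum to its rank, which is at most $m$. If $\{a,b\}$ is bad, separation gives a vector $u$ with
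$$\langle u,y_a\rangle^2>\sum_{i\ne a,b}\langle u,y_i\rangle^2.$$
The leverages of $y_a$ and $y_b$ therefore sum to more than $1/2$. One of them exceeds $1/4$, which leaves at most $4m$ choices for that member. After it is deleted, the other member has leverage above $1/2$, which leaves at most $2m$ choices. There are thus at most $8m^2$ bad pairs, and
$$\mathbb Eq_j^2\le8m^2\Big/\binom{j+2}2\le\frac{16m^2}{j^2}.$$

Minkowski's inequality in (14) now gives $\mathcal I(\Phi)\le(5m\lambda)^2$. Lemma 1, with $n\ge d^2$, completes the proof. □

**Proof of Theorem 3, part 1.** Take $A,B$ from Lemma 4, padded with zeros so that $u=Ax$ has $2^\ell$ coordinates, where $1\le\ell\lesssim\lambda$. Give the coordinates distinct labels $\phi_i\in\{\pm1\}^{\ell+1}$ with first entry 1, and let $Hv=\sum_iv_i\phi_i$. Then $\|Hv\|_\infty\le\|v\|_1$, with equality when $v$ has at most two nonzero entries.

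For a block $b$ of coordinates, let $u_b$ be the restriction of $u$, and put $t_b=\|u_b\|_1-\|u_b\|_\infty$. From $Hu_b$, compute a 1-sparse vector $y_b$ minimising $\|Hy_b-Hu_b\|_\infty$. If $u_b^*$ keeps only the largest entry of $u_b$, then
$$\|y_b-u_b^*\|_1=\|H(y_b-u_b^*)\|_\infty\le2t_b.$$
Hence $\|y_b-u_b\|_1\le3t_b$.

Place the coordinates in uniformly random order on the leaves of a binary tree of depth $\ell$, and identify each node with the block below it. For a node $b$ with children $b',b''$, put $\delta_b=y_{b'}+y_{b''}-y_b$. Since $t_{b'}+t_{b''}\le t_b$, we have $\|\delta_b\|_1\le6t_b$. Recovery at the leaves is exact, so $u=y_{\rm root}+\sum_b\delta_b$.

Choose independently a uniform node $b_j$ at each depth $j<\ell$, and output
$$\hat x=B\Big(y_{\rm root}+\sum_{j<\ell}2^j\delta_{b_j}\Big).$$
Given the ordering, this has mean $Bu=x$. It uses at most $2\ell(\ell+1)$ linear measurements.

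Two given coordinates share a node at depth $j$ with probability at most $2^{-j}$. Also $t_b^2\le\sum_{i\ne i'\in b}|u_i||u_{i'}|$, where the sum is over ordered pairs. Since $\|Bv\|\le\|v\|_1$,
$$\mathbb E\|\hat x-x\|^2\le36\sum_{j<\ell}2^j\,\mathbb E\sum_{b\text{ at depth }j}t_b^2\le36\ell\|u\|_1^2\lesssim\lambda\gamma^2.$$
Averaging $\lfloor m/(2\ell(\ell+1))\rfloor$ independent copies proves the claim. □

**Proof of Corollary 2.** The set is the convex hull of $4d$ unit vectors, so $\omega\le\sqrt{2\log4d}$. Let $\mu$ be uniform on the columns of $I$ and $U$. By the choice of $U$, (12) holds with $T=c'I/\sqrt d$ for an absolute constant $c'>0$. Hence $\gamma\gtrsim\sqrt d$. The lower bound on the risk follows from Theorem 3, and the upper bound from Theorem 2. □

## 6 Conclusions

For strongly convex learning, the Gaussian width determines the average sketch dimension that is needed, but it does not determine the maximum. On unitarily invariant sets, the cost of a fixed dimension $m$ is set by the spectral tail beyond rank $\sqrt m$. On general sets, the cost of very short sketches is set by factorisation through $\ell_1$.

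Two questions remain open. We have no formula covering all $m$ on an arbitrary set. Our lower bounds also require $n$ to be polynomially large in the dimension, and biased methods may do better on smaller samples.

## A Supporting Proofs

### A.1 The factorisation constant

**Proof of Lemma 3.** The functions $x\mapsto\sum_j\|b_j\||\langle a_j,x\rangle|$ appearing in (3) form a convex set of continuous functions on $\mathcal C$, each with maximum at least $\gamma$. By the minimax theorem, some probability measure $\mu$ gives every one of them integral at least $\gamma$.

Define a seminorm on matrices by
$$p(N)=\inf\Big\{\sum_j\|b_j\|\int|\langle a_j,x\rangle|\,d\mu\ :\ \sum_jb_ja_j^\top=N\Big\}.$$
By Hahn–Banach, there is $T_0$ with $\operatorname{tr}T_0=p(I)\ge\gamma$ and $\langle T_0,N\rangle\le p(N)$ for all $N$. Taking $N=ba^\top$ gives (12) for $T_0$. The matrix $T=(T_0^\top T_0)^{1/2}$ also satisfies (12), and its trace is no smaller.

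Conversely, if (12) holds, then every decomposition in (3) satisfies
$$\operatorname{tr}T=\sum_jb_j^\top Ta_j\le\int\sum_j\|b_j\||\langle a_j,x\rangle|\,d\mu.\qquad\square$$

**Proof of Lemma 4.** Take a decomposition in (3) with value at most $2\gamma$, with all $\|b_j\|=1$ and $a_j\ne0$. Since each $Ke_i\in\mathcal C$,
$$\rho:=\sum_j\|K^\top a_j\|\le\sum_{i\le d}\sum_j|\langle a_j,Ke_i\rangle|\le2d\gamma.$$
Sample $N=d^3$ indices independently with probabilities $p_j=\|K^\top a_j\|/\rho$. For each sampled index $j$, record $\tilde a=a_j/(Np_j)$ and $\tilde b=b_j$. Then $\|K^\top\tilde a\|=\rho/N$. By symmetrisation and contraction,
$$\mathbb E\max_{x\in\mathcal C}\sum|\langle\tilde a,x\rangle|\le2\gamma+2\sqrt d\,\rho/\sqrt N\le6\gamma.$$

The residual $\Delta=I-\sum\tilde b\tilde a^\top$ satisfies $\mathbb E\|\Delta K\|\le\rho/\sqrt N$. Write it as $\Delta x=\sum_{i\le d}(\Delta Ke_i)(K^{-1}x)_i$. By Cauchy–Schwarz, these $d$ terms add at most $\sqrt d\,\|\Delta K\|$ to the value in (3), and this has mean at most $2\gamma$. Some realisation therefore has total value at most $8\gamma$. Normalising its output vectors gives $A$ and $B$. □

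### A.2 Gaussian sketches and variable dimension

For a standard Gaussian $r\times d$ matrix $G$ and $u\ge0$, the deviation inequality of [Liaw et al., 2017] states that
$$\sup_{x\in\mathcal C}\big|\|Gx\|-\sqrt r\|x\|\big|\lesssim\omega+uR$$
with probability at least $1-2e^{-u^2}$. Let $x\in\mathcal C$, and let $y$ be a CompSGD lift, meaning any point of $\mathcal C$ with $Gy=Gx$. Applying the inequality to $(x-y)/2$ and integrating gives
$$\mathbb E\|x-y\|^2\lesssim\omega^2/r.\tag{15}$$

**Proof of Theorem 2.** For part 1, obtain $y$ from $\lfloor m/2\rfloor$ rows, taking $y=0$ if $m=1$. Let $\Psi$ consist of the other $r$ rows, scaled to have entries $N(0,1/r)$. The estimate $y+\Psi^\top\Psi(x-y)$ is unbiased, with variance
$$\frac{d+1}{r}\,\mathbb E\|x-y\|^2\lesssim\frac{d\omega^2}{m^2}.$$
Now apply Algorithm 1. Since $\omega\le2\sqrt k$ for the nuclear norm ball, this also gives the upper bound in part 2.

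For the lower bound, put $r=\lceil3m/k\rceil\le k$. For $G\in\mathbb R^{k\times r}$ and $Z\in\mathbb R^{k\times k}$, let $M(G,Z)=[G,0]/r+Z/k$. Take $M_0=I_d/k$, $T=I_d$ and $h=4\sqrt k$.

Let $\Phi'$ consist of the $kr$ columns of $\Phi$ that act on $G$. By (2) and the formula for the mean of an inverse Wishart matrix,
$$\mathbb E\,\mathcal I(\Phi)\le r^2\,\mathbb E\operatorname{tr}\big((\Phi'\Phi'^\top)^{-1}\Phi\Phi^\top\big)=r^2\Big(m+\frac{(d-kr)m}{kr-m-1}\Big)\le r^2k^2.$$
Since $\|M_0^{-1}\|^2=k^4$ and $n\ge k^2$, Lemma 1 gives $n\mathfrak R^G_{m,n}\gtrsim k/r^2\asymp k^3/m^2$. □

**Proof of Proposition 1.** Let $\ell=\lceil\log_2d\rceil$. For $0\le j\le\ell$, let $y_j$ be a CompSGD lift of $x$ from $2^j$ Gaussian rows, and put $y_{-1}=0$. Then $y_\ell=x$ almost surely. Take independent Bernoulli variables $\xi_j$ with means $p_j=\min\{1,m2^{-j-1}/(\ell+1)\}$, and set
$$\hat x=\sum_{j\le\ell}\frac{\xi_j}{p_j}(y_j-y_{j-1}).$$
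This is unbiased. Measuring only the levels that it needs uses at most $m$ rows in expectation. By (15), its variance is at most a constant times
$$\sum_j(p_j^{-1}-1)\,\omega^22^{-j}\lesssim\omega^2\lambda^2/m.$$
Algorithm 1 then gives the upper bound.

For the lower bound we use the $K$-convexity estimate [Pisier, 1989, Chapter 2]. It states that if $\varphi:\mathbb R^d\to\mathcal C$ and $A=\mathbb E[\varphi(g)g^\top]$, then $\mathbb E\|Ag\|_{\mathcal C}\lesssim\lambda$. Choose $\varphi(g)$ to maximise $\langle g,\cdot\rangle$ on $\mathcal C$, so that $\operatorname{tr}A=\omega$.

Take $M=M_0=T=(AA^\top)^{1/2}+\varepsilon I$ with $\varepsilon>0$ small. Then $h\lesssim\lambda$, $\operatorname{tr}T\ge\omega$ and $\mathcal I(\Phi)=\operatorname{rank}\Phi$. Lemma 1 gives
$$\mathfrak R^{\rm av}_{m,n}\gtrsim\frac{\omega^2}{\lambda^2(d+mn)},$$
which, with the uncompressed bound $R^2/n$, proves the claim for $n\ge d$. □
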